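# Moments of bounded order and sharp inverse stability at piecewise log-affine laws in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $g$ be a log-concave density on $\mathbb R^d$ whose support is a polyhedron with $e$ facets and whose logarithm has $p$ affine pieces. We prove that $g$ is determined among all log-concave densities by its moments up to an order polynomial in $d$ and $p+e$, whatever the geometry of the pieces. For isotropic laws this gives a Hölder inverse bound in total variation, from these moments or after any fixed additive noise, which is uniform over references with given $d$ and $p+e$. At a fixed isotropic reference, against isotropic log-concave competitors, we find the sharp inverse orders in total variation and in every $W_r$, $1\le r<\infty$. For bounded support, a discrepancy $\delta$ gives the $W_r$ order $\delta^{\min\{(r+1)/(2r),\,1/r+1/d\}}$. The second exponent comes from the vertices and takes over when $d\ge3$ and $r>d/(d-2)$.

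## 1 Introduction

Schubr [1, Theorem 2.1] found the sharp inverse moduli at a fixed piecewise log-affine law on the line. That proof counts the sign changes of a difference of densities and builds a polynomial with the same signs. In several variables the sign can change across an arbitrary convex hypersurface, and such a polynomial need not exist. The multivariate inverse bounds in [1] concern total variation at the ball and the cube under Gaussian noise.

Section 2 proves a substitute for the sign count in every dimension. It yields an explicit moment order and a stability bound whose constant does not depend on the geometry of the reference. Section 3 uses it twice, in the interior and on the facets, to obtain the sharp moduli at every isotropic polyhedral reference and for every noise law.

## 2 A bounded moment order for polyhedral log-concave laws

The positive part of the difference between a log-concave density and a polyhedral one is a finite sum of log-concave functions. We show that this property alone forces a nonzero moment of bounded order. The proof compares two estimates for the trace of a quadratic form on polynomials. Both are affine invariant, so the pieces may have very different sizes and shapes.

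### 2.1 Statement of the results

Call a probability density $g$ on $\mathbb R^d$ *polyhedral* if
$$g=e^{-V}\mathbf 1_P,\qquad V=\max_{1\le i\le p}\ell_i,\qquad P=\{x:b_j(x)\le0,\ 1\le j\le e\},$$
where the $\ell_i$ are affine and $b_j(x)=v_j\cdot x-c_j$ with $|v_j|=1$. We take a minimal representation. Thus $P$ has $e$ facets, lying in the hyperplanes $H_j=\{b_j=0\}$, and each cell $P_i=P\cap\{\ell_i=V\}$ has interior points. The case $e=0$ means $P=\mathbb R^d$. Put $N=p+e$.

A density is isotropic if it has mean zero and identity covariance. Fix any probability law $\eta$ on $\mathbb R^d$ and put $Kf=f*\eta$. We use $\mathrm{TV}(f,g)=\frac12\int|f-g|$ and, for an even integer $s$,
$$M(f,g)=\max_{|\alpha|\le s}\Big|\int x^\alpha(f-g)\Big|,\qquad \Delta(f,g)=\sup_{\|\varphi\|_\infty,\,\operatorname{Lip}\varphi\le1}\int\varphi\,d(Kf-Kg).$$

**Theorem 2.1.** *There is an integer*
$$s_0(d,N)\le C_0\,d^5N^4\log^2(2dN),$$
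*with $C_0$ absolute, such that the following holds for every even $s\ge s_0$, every polyhedral $g$ with $p+e=N$, and every log-concave density $f$.*

*(a) If $M(f,g)=0$, then $f=g$ almost everywhere.*

*(b) If $f$ and $g$ are isotropic, then*
$$\mathrm{TV}(f,g)\le C\min\{M(f,g),\Delta(f,g)\}^{1/s},$$
*where $C$ depends only on $d,N,s$ and $\eta$.*

The order must grow at least linearly in $p$. Indeed, [1, Theorem 2.1] gives distinct laws on the line that agree through order $2p+e-1$, and one can take their products with a uniform cube. We do not claim that the bound on $s_0$ or the uniform exponent $1/s$ is optimal.

The theorem rests on the following lemma, with $s_0=2n+2N$.

**Lemma 2.2.** *There is an integer $n=n(d,N)=O(d^5N^4\log^2(2dN))$, nondecreasing in $d$, with this property. Let $\mu=\mu_1+\dots+\mu_N$, where the $\mu_i$ are integrable log-concave functions on $\mathbb R^d$, possibly zero, and $\int\mu>0$. Let $\nu$ be a nonnegative measure with finite moments through order $2n$ that gives no mass to the interior of any set $\{\mu_i>0\}$. Then some nonzero polynomial $q$ of degree at most $n$ satisfies*
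$$\Big|\int q^2\mu\,dx-\int q^2\,d\nu\Big|\ge\frac1{32N}\int q^2\mu\,dx .$$

In one variable, sign changes underlie both [1] and the log-concave moment problem of Eskenazis, Nayar and Tkocz [2]. In several variables, finitely many moments are known to recover polytopes [3] and semialgebraic sets with exponential-polynomial weights [4] within those parametric classes. Kousholt and Schulte [5] identify convex bodies cut out by one polynomial inequality among all convex bodies. Here the reference may have many pieces and unbounded support, and the competitor is any log-concave density.

Two ideas in the proof come from elsewhere. Trace comparisons for Christoffel–Darboux kernels modulo low rank, and the use of their monotonicity in the measure, appear in Simon [6]. The polynomial in Section 2.3 adapts Barvinok's use of Chebyshev polynomials for approximating convex bodies [7].

### 2.2 Kernel mass away from the boundary

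Let $\mathcal P_n$ be the polynomials of degree at most $n$, and $d_n=\binom{n+d}{d}$ its dimension. We take $n=32dNl$, with the integer $l$ chosen in Section 2.3, and put $m=2n+d$. For a function $\lambda\ge0$ with positive integral and finite moments, define
$$\mathcal K_\lambda(x)=\sum_aq_a(x)^2=\max\Big\{q(x)^2:q\in\mathcal P_n,\ \int q^2\lambda\le1\Big\},$$
where $(q_a)$ is an orthonormal basis of $\mathcal P_n$ in $L^2(\lambda)$. Then $\int\mathcal K_\lambda\lambda=d_n$, and $\lambda\le\lambda'$ implies $\mathcal K_{\lambda'}\le\mathcal K_\lambda$.

Let $Sx=(1-\theta)x+\theta z$ be a homothety with $0<\theta<1$. Build the basis by Gram–Schmidt in order of degree. Then $q_a\circ S$ equals $(1-\theta)^{\deg q_a}q_a$ plus a polynomial of lower degree, which is orthogonal to $q_a$. Hence
$$\int\mathcal K_\lambda\,(\lambda\circ S^{-1})=(1-\theta)^d\sum_a\int(q_a\circ S)^2\lambda\ge(1-m\theta)d_n. \tag{1}$$

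Choose $i$ with $\int\mathcal K_\mu\mu_i\ge d_n/N$. After a change on a null set, $\mu_i$ is a multiple of $e^{-W}$, where $W$ is lower semicontinuous and convex with minimum zero. For a homothety centered at a minimizer, convexity gives $W\circ S^{-1}\ge(1+\theta)W$. So (1) yields $\int\mathcal K_{\mu_i}\mu_i(1-e^{-\theta W})\le m\theta d_n$. Dividing by $\theta$ and using Fatou's lemma gives $\int\mathcal K_{\mu_i}\mu_iW\le md_n$.

Put $t=4Nm$ and $\Omega=\{W\le t\}$. This is a convex body, and
$$\int_{\Omega^c}\mathcal K_\mu\mu_i\le\int_{\Omega^c}\mathcal K_{\mu_i}\mu_i\le\frac{d_n}{4N}.$$

Now translate the centroid of $\Omega$ to the origin. Set
$$\theta=\frac1{20N^2m},\qquad Sx=(1-\theta)x,\qquad B=S\Omega,\qquad\lambda=\mu_i\mathbf 1_\Omega.$$
Since $W(Sx)\le W(x)+\theta t$, we have $\lambda\mathbf 1_B\ge e^{-\theta t}\lambda\circ S^{-1}$. By (1),
$$\int_{\Omega\setminus B}\mathcal K_\mu\mu_i\le\int_{\Omega\setminus B}\mathcal K_\lambda\lambda\le\theta(t+m)d_n\le\frac{d_n}{4N}.$$
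Together these estimates give
$$\int_B\mathcal K_\mu\,\mu\ge\frac{d_n}{2N}. \tag{2}$$

### 2.3 A rational cutoff and a trace comparison

We construct a polynomial $Q\ge0$ of degree at most $2l$ such that
$$Q\le1\ \text{ on }B,\qquad Q\ge16N\ \text{ outside }\operatorname{int}\Omega. \tag{3}$$
Choose $d_l$ points of $B$ that maximize the absolute Vandermonde determinant for $\mathcal P_l$. By maximality, their Lagrange polynomials $L_a$ are bounded by one in absolute value on $B$. Put $Q=d_l^{-1}\sum_aL_a^2$, so that $Q\le1$ on $B$. Interpolation and Cauchy–Schwarz show that any $q\in\mathcal P_l$ with $|q|\le1$ on $B$ satisfies $|q|\le d_l\sqrt Q$ everywhere.

Let $x\notin\operatorname{int}\Omega$. There is a linear form $u$ with $u(x)\ge1$ and $u\le1$ on $\Omega$. The centroid inequality $-\Omega\subset d\Omega$ gives $u(B)\subset[-d,1-\theta]$. The increasing affine map of this interval onto $[-1,1]$ sends $u(x)$ to a number at least $1+\theta/d$. The Chebyshev polynomial satisfies
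$$T_l(1+a)\ge\tfrac12(1+\sqrt a)^l\ge\tfrac12\,2^{l\sqrt a}\qquad(0\le a\le1).$$
Also $m\le3n$ gives $\theta/d\ge(1920\,d^2N^3l)^{-1}$. Therefore
$$\sqrt{Q(x)}\ge\frac{2^{\sqrt l/(44dN^{3/2})}}{2(l+1)^d}.$$
For $l=\lceil Cd^4N^3\log^2(2dN)\rceil$ with a large absolute $C$, the right side is at least $4\sqrt N$. This proves (3) and fixes $n$.

*Proof of Lemma 2.2.* Give $\mathcal P_n$ the norm of $L^2(\mu)$. If the lemma fails, the symmetric form $\int qq'\,d(\mu-\nu)$ has norm at most $1/(32N)$. In particular $\int\mathcal K_\mu\,d\nu\le2d_n$. Consider
$$\Lambda(q)=\int\frac{q^2}{1+Q}\,d(\mu-\nu),\qquad q\in\mathcal P_n.$$
Since $\nu(\operatorname{int}\Omega)=0$, (2) and (3) give
$$\operatorname{tr}\Lambda\ge\frac{d_n}{4N}-\frac{2d_n}{16N}=\frac{d_n}{8N}.$$

On the other hand, $\Lambda(q)\le\|q\|^2$ for every $q$. If $q=(1+Q)q'$ with $q'\in\mathcal P_{n-2l}$, then $\|q'\|\le\|q\|$ and
$$\Lambda(q)=\int qq'\,d(\mu-\nu)\le\frac{\|q\|^2}{32N}.$$
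These polynomials form a subspace of codimension
$$d_n-d_{n-2l}=d_n\Big(1-\prod_{a=1}^d\Big(1-\frac{2l}{n+a}\Big)\Big)\le\frac{2ld}{n}\,d_n=\frac{d_n}{16N}.$$
An orthonormal basis adapted to this subspace gives $\operatorname{tr}\Lambda\le3d_n/(32N)$, a contradiction. □

### 2.4 Weighted moments and bounded measurements

Put $h=f-g$. For $1\le R\le\infty$ define
$$w_R(x)=e^{-|x|^2/R^2},\qquad M_R=\max_{|\alpha|\le s}\Big|\int x^\alpha w_Rh\Big|,$$
so that $M_\infty=M$.

On a cell, $L=\log(f/g)$ is concave and $h_+=g(e^L-1)_+$. This is log-concave, because $\log(e^t-1)$ is increasing and concave for $t>0$. Outside $P$ we have $h_+=f$, and $P^c$ is the disjoint union of the convex sets $\{b_j>0,\ b_1\le0,\dots,b_{j-1}\le0\}$. Thus Lemma 2.2 applies to $\mu=w_Rh_+$ and $d\nu=w_Rh_-\,dx$, unless $h=0$ almost everywhere.

Normalize $q$ so that the absolute values of its coefficients sum to one. Using $|h|=2h_+-h$, we obtain
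$$\int q^2w_R|h|\le65N\,M_R. \tag{4}$$
This proves Theorem 2.1(a).

From now on $f$ and $g$ are isotropic. Every isotropic log-concave density satisfies
$$f(x)\le Ce^{-c|x|}, \tag{5}$$
with constants depending only on $d$ [8, Theorem 5]. The Carbery–Wright inequality [9] states that $\lambda\{|q|\le a\|q\|_{L^2(\lambda)}\}\le Cna^{1/n}$ for a log-concave probability $\lambda$ and nonzero $q\in\mathcal P_n$. Apply it to the density proportional to $e^{-c|x|}$, and put $\tau=\mathrm{TV}(f,g)$, which we may assume positive. For suitable constants, each of the sets $\{|q|\le c\tau^n\}$ and $\{|x|>C\log(2/\tau)\}$ has $|h|$-mass at most $\tau/2$. Integrating (4) over the rest gives
$$M_R\ge c\,\tau^{2n+1}\exp\big(-C\log^2(2/\tau)/R^2\big), \tag{6}$$
with constants depending only on $d$ and $N$. The choice $R=\infty$ proves (b) for $M$.

For the noise we divide in frequency, as in [1]. Write $x^\alpha w_R(x)=\int e^{i\xi\cdot x}m_{\alpha,R}(\xi)\,d\xi$ for finite $R$. Then $m_{\alpha,R}(\xi)=R^{d+|\alpha|}m_{\alpha,1}(R\xi)$, and $m_{\alpha,1}$ is a polynomial times a Gaussian. Choose $\epsilon>0$ such that the characteristic function $\hat\eta$ has no zero in $\{|\xi|\le\epsilon\}$, and set
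$$\varphi_{\alpha,R}(x)=\int_{|\xi|\le\epsilon}e^{i\xi\cdot x}\frac{m_{\alpha,R}(\xi)}{\hat\eta(\xi)}\,d\xi,\qquad D_R=\max_{|\alpha|\le s}\Big|\int\varphi_{\alpha,R}\,d(Kf-Kg)\Big|.$$
These functions are real, with supremum and Lipschitz norms $O(R^s)$. The function $\int\varphi_{\alpha,R}(x+y)\,d\eta(y)$ differs from $x^\alpha w_R$ by the omitted frequencies, whose contribution is $O(e^{-cR^2})$ in both norms. Hence
$$D_R\le CR^s\Delta,\qquad|D_R-M_R|\le Ce^{-cR^2}\min\{1,W_1(f,g)\}. \tag{7}$$

Take $R^2=A\log(2/\tau)$ with $A$ large. Then (6) gives $M_R\ge c\tau^{2n+3/2}$, and the error in (7) is at most half of this. Thus $\Delta\ge cR^{-s}\tau^{2n+3/2}\ge c'\tau^{2n+2}$. Since $s\ge2n+2$, Theorem 2.1 follows. □

## 3 Sharp inverse stability in every dimension

We now fix the reference. A nearby competitor lies, up to a small error, below a mixture of polyhedral functions whose boundary facets are displaced. We prove that both the mean and the mean square of the displacement are linear in the discrepancy. All upper bounds follow from the resulting decomposition of $f-g$.

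### 3.1 Statement of the results

We write $W_r$ for the Wasserstein distance of order $r$, defined by couplings. Note that $W_1(Kf,Kg)\le W_1(f,g)$ without any moment assumption on $\eta$.

**Theorem 3.1.** *Fix an isotropic polyhedral density $g$ on $\mathbb R^d$, a probability law $\eta$, and an even $s\ge s_0(d,N)$. There are bounded Lipschitz functions $\varphi_\alpha$, $|\alpha|\le s$, with the following properties. Put*
$$D(f,g)=\max_{|\alpha|\le s}\Big|\int\varphi_\alpha\,d(Kf-Kg)\Big|.$$
*Let $f$ be isotropic and log-concave, and let $\delta$ be one of $M(f,g)$, $D(f,g)$ and $W_1(Kf,Kg)$. If $\delta=0$, then $f=g$. For small $\delta>0$,*
$$W_1(f,g)\le C\delta,\qquad\mathrm{TV}(f,g)\le\begin{cases}C\delta,&e=0,\\ C\sqrt\delta,&e\ge1.\end{cases}$$
*For each fixed $r>1$,*
$$W_r(f,g)\le\begin{cases}C\delta^\gamma,&P\text{ bounded},\\ C\big[\delta/\log^k(1/\delta)\big]^{1/r},&P\text{ unbounded},\end{cases}\qquad\gamma=\min\Big\{\frac{r+1}{2r},\ \frac1r+\frac1d\Big\},$$
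*where $k=s$ for $M$ and $k=2$ for the other two discrepancies. The constants and the smallness threshold may depend on $g,\eta,s,r$. Every order is sharp: up to a constant, it is attained within each sufficiently small discrepancy radius.*

*The functions $\varphi_\alpha$ depend on $g$ only through one scale parameter. If $|\hat\eta(\xi)|\ge ce^{-C|\xi|^2}$ for some $c,C>0$, as for Gaussian noise, they can be chosen to depend only on $\eta$ and $s$.*

For the uniform law on a cube or a simplex, the $W_2$ order is thus $\delta^{3/4}$ when $d\le4$ and $\delta^{1/2+1/d}$ when $d\ge5$.

For $d=1$ the formulas reduce to those of [1, Theorem 2.1]. That theorem also has three refinements that we do not claim in general dimension: the small moment order $2p+e$, sharpness on a moment fiber, and tests independent of $g$ for every $\eta$. Section 3.2 extends its comparison on affine pieces, and the smoothing and tail alternatives in Section 3.8 are adapted from [1]. Feng, Guntuboyina, Kim and Samworth [10] study the same class of references for maximum likelihood estimation from noiseless samples in dimensions two and three.

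### 3.2 Comparison on the cells

Until the tests are chosen in Section 3.6, let $R\in[1,\infty]$ be arbitrary and let $\delta=M_R$ be positive and small. All constants and thresholds are independent of $f$ and $R$. By (6), $\|h\|_1\to0$ uniformly as $\delta\to0$. Write $\langle x\rangle=1+|x|$.

**Lemma 3.2.** *Let $O$ be an open convex set and $Z\subset O$ compact. There are finitely many closed balls in $O$ and a constant $C$ with this property. Let $L$ be convex, with values in $(-\infty,\infty]$, on a convex set containing $O$. If $|L|\le a$ at some point of each ball, then $L\ge-Ca\langle x\rangle$ on its domain, and $L$ and its subgradients are bounded by $Ca$ on $Z$.*

*Proof.* Let $Z'\subset O$ be a compact convex neighborhood of $Z$. Take a polytope in $O$ with $Z'$ in its interior. Choose balls about its vertices so small that the convex hull of any selection of one point from each still contains $Z'$. Then $L\le a$ on $Z'$. One further ball in the interior of $Z'$ supplies a point where $L\ge-a$. Convexity along lines through this point gives the global lower bound. The two-sided bound on $Z'$ controls the subgradients on $Z$. □

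The integral of $q^2w_R$ over a fixed ball is bounded below. By (4), each fixed ball therefore contains a point where $|h|\le C\delta$. Apply Lemma 3.2 to $-\log f-\ell_i$ with $O=\operatorname{int}P_i$. For a suitable constant $C_*$, the function
$$\Phi_i=f\exp(\ell_i-C_*\delta\langle x\rangle)$$
is log-concave and at most one on all of $\mathbb R^d$. It is $1-O(\delta)$ on each fixed compact subset of $\operatorname{int}P_i$. In particular,
$$f\le e^{-V+C_*\delta\langle x\rangle}\ \text{ on }\mathbb R^d,\qquad h_+\le C\delta e^{-c|x|}\ \text{ on }P. \tag{8}$$

### 3.3 Level sets near a facet

A *boundary facet* is a facet $F$ of a cell $P_i$ that lies in some $H_j$. Each $H_j$ contains between one and $p$ of them. When $e=0$ there are none, and all sums over $F$ are empty.

Given $F$, use coordinates $x=y+tv_j$ with $y\in H_j$ and $t=b_j(x)$. A *cylinder* is a set $\mathcal C=Y\times[-\tau,\tau]$, where $Y$ is a closed ball in the relative interior of $F$. We require $\tau$ to be so small that $Y\times[-\tau,0)\subset\operatorname{int}P_i$ and $b_l<0$ on $\mathcal C$ for all $l\ne j$. Let $y_0$ be the center of $Y$, and $Y'$ the concentric ball of half the radius. For $d=1$ these balls are single points. Constants may depend on the cylinder. Put
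$$\sigma^2=\sigma_{\mathcal C}^2=\delta+\int_{\mathcal C}|t||h|,$$
which tends to zero with $\delta$.

Choose $u_1=1-C\delta\ge3/4$ such that $\Phi_i>u_1$ on $Y\times\{-\tau\}$. Define
$$z_u(y)=\sup\{t:\Phi_i(y,t)>u\}\quad(0<u\le u_1),\qquad z_u=z_{1/2}\quad(u_1<u<1).$$
Each $z_u$ is an extended-valued concave function on $H_j$, at least $-\tau$ on $Y$, and $\{\Phi_i>u\}\subset\{t\le z_u(y)\}$. If $z_u$ is finite at an interior point of $Y$, it is nowhere $+\infty$. The layer cake formula gives, almost everywhere on $\mathcal C$,
$$e^{\ell_i}h=\int_0^1\big(\mathbf 1_{t\le z_u(y)}-\mathbf 1_{t\le0}\big)\,du+O(\delta). \tag{9}$$
The integrand is zero or has the sign of $t$. Multiplying by $t$ and integrating gives
$$\int_0^1\!\!\int_Y\min(z_u^2,\tau^2)\,dy\,du\le C\sigma^2.$$

Since $z_u$ is nonincreasing for $u\le3/4$, the inner integral is also $O(\sigma^2)$ at the two levels $u=1/4$ and $u=1/2$. At these levels each fixed ball in $Y$ contains a point where $|z_u|\le C\sigma$. Lemma 3.2 gives $|z_{1/4}|,|z_{1/2}|<C_1\sigma$ on $Y'$. Consequently
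$$-\log\Phi_i(y,-C_1\sigma)\le\log2,\qquad-\log\Phi_i(y,C_1\sigma)\ge\log4\qquad(y\in Y'). \tag{10}$$
Convexity in $t$ now gives $|z_u|\le C\sigma\log(1/u)$ on $Y'$ for $u\le1/4$. For larger $u$ we have $|z_u|\le\tau$ there. Hence
$$\int_0^1\!\!\int_{Y'}z_u^2\,dy\,du\le C\sigma^2. \tag{11}$$

The same two slices control $f$ beyond the whole hyperplane. If $t\ge C\sigma\langle x\rangle$ with $C$ large, the line from $x$ through $(y_0,C_1\sigma)$ meets $Y'\times\{-C_1\sigma\}$. Extrapolating (10) along it gives $\Phi_i(x)\le e^{-ct/\sigma}$. Since $\Phi_i\le1$, it follows that $f\le\exp(C\langle x\rangle-c(b_j)_+/\sigma)$ everywhere. A weighted geometric mean with (5) yields
$$f(x)\le C\exp\big(-c|x|-c\,b_j(x)_+/\sigma\big). \tag{12}$$

Fix one cylinder for each boundary facet, and let $\sigma$ now be the largest of their values $\sigma_{\mathcal C}$. Then (12) holds for every $j$. Put $\Pi_j=\prod_{l\ne j}b_l^2$. The function $w_Rb_j\Pi_jh$ has integral $O(\delta)$, and it can be negative in only two places. The first is the part of $P$ where $h>0$, which contributes $O(\delta)$ by (8). The second is where $b_l>0$ for some $l\neq j$. There the factor $b_l^2$ and (12) give a contribution $O(\sigma^3)$. Thus
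$$\int w_R|b_j|\Pi_j|h|\le C(\delta+\sigma^3).$$
On any cylinder over $H_j$ the weight is at least $c|t|$. So $\sigma^2\le C(\delta+\sigma^3)$, and the cubic term can be absorbed. We conclude that
$$\sigma_{\mathcal C}^2\le C_{\mathcal C}\,\delta\qquad\text{for every cylinder }\mathcal C. \tag{13}$$

### 3.4 A mixture of displaced polyhedra

For the fixed cylinder at $F$, let $A_{F,u}$ be the affine function of least slope that supports $z_u$ from above at $y_0$. Let $\theta_u=\max_F(|A_{F,u}(y_0)|+|\nabla A_{F,u}|)$. Lemma 3.2 bounds the quantity in this maximum by $C\|z_u\|_{L^2(Y')}$. By (11) and (13),
$$\int_0^1\theta_u^2\,du\le C\delta. \tag{14}$$

Put $U_i=\{\ell_i=V\}\subset\mathbb R^d$. The cell $P_i$ is cut out of $U_i$ by the inequalities $t\le0$ belonging to its boundary facets. Let $E_{i,u}$ be the set obtained by replacing each of them with $t\le A_{F,u}(y)$. Then $U_i\cap\{\Phi_i>u\}\subset E_{i,u}$.

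Consider the finite family of hyperplanes consisting of the $H_j$ and the walls $\{\ell_i=\ell_{i'}\}$. By minimality, no wall equals an $H_j$. Choose $C_2$ with $|A_{F,u}(y)|\le C_2\theta_u\langle x\rangle$, and let $Z_u$ be the set of points $x$ within $C_2\theta_u\langle x\rangle$ of two distinct members of the family. Then
$$\mathbf 1_{E_{i,u}}\le\mathbf 1_{P_i}+\sum_{F\subset P_i}\mathbf 1_F(y)\big(\mathbf 1_{t\le A_{F,u}(y)}-\mathbf 1_{t\le0}\big)+C\mathbf 1_{Z_u}, \tag{15}$$
where each summand is written in its own coordinates. Indeed, at a point $x\notin Z_u$ the displacement changes the truth of at most one inequality. If it changes that of $F$, then $x$ and $y$ are on the same side of every other hyperplane. So $y\in F$ exactly when $x$ satisfies the remaining inequalities, and (15) is an equality at $x$.

Two intersecting hyperplanes contribute volume $O(\theta_u^2\rho^d)$ to $Z_u\cap\{\langle x\rangle\le\rho\}$. Two parallel ones contribute only where $\langle x\rangle\ge c/\theta_u$. Hence $\int_{Z_u}e^{-c|x|}\,dx\le C\theta_u^2$ for each fixed $c>0$.

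The origin is interior to $P$, so $c_j>0$. Let $\|x\|_P=\max\{0,\max_jv_j\cdot x/c_j\}$ and define
$$G=e^{-V}\min\{1,(4-2\|x\|_P)_+\},\qquad G_0=e^{-V}\mathbf 1_{2P}.$$
Then $G=e^{-V}$ on $\frac32P$, and $G+|\nabla G|\le CG_0\le Ce^{-c|x|}$. The last bound uses $V(x)\ge2V(x/2)-V(0)$. By (12) and (13), $f\le Ce^{-c|x|-c/\sqrt\delta}$ outside $\frac32P$. Therefore
$$f\le G\sum_i\mathbf 1_{U_i}\Phi_i+C\delta e^{-c|x|}.$$
Integrate (15) in $u$ and use (14). This gives a decomposition
$$h=\sum_F\lambda_F+h_0,\qquad\int\langle x\rangle^\beta(h_0)_+\le C_\beta\delta\quad(\beta\ge0), \tag{16}$$
where
$$\lambda_F=\mathbf 1_F(y)\,G\int_0^1\big(\mathbf 1_{t\le A_{F,u}(y)}-\mathbf 1_{t\le0}\big)\,du,\qquad|\lambda_F|\le G,\qquad\|\lambda_F\|_1\le C\sqrt\delta.$$

Define the mean displacement and a remainder kernel by
$$a_F=\int_0^1A_{F,u}\,du,\qquad J_F(y,t)=\mathbf 1_F(y)\int_0^1\big((A_{F,u}(y)-t)\operatorname{sgn}t\big)_+\,du.$$
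Let $\varphi$ be locally Lipschitz, with $\varphi$ and $\nabla\varphi$ of polynomial growth on $2P$. The fundamental theorem of calculus in $t$ gives
$$\int\varphi\lambda_F=\int_F\varphi\,g\,a_F\,dS+\int\partial_t(\varphi G)\,J_F\,dx, \tag{17}$$
where $dS$ is surface measure. By (14),
$$|J_F(y,t)|\le C\sqrt\delta\,\langle y\rangle,\qquad\int|J_F(y,t)|\,dt\le C\delta\langle y\rangle^2. \tag{18}$$
In particular, the last term of (17) is $O(\delta)$, with a constant determined by the growth bounds on $\varphi$ and $\nabla\varphi$.

### 3.5 The mean displacement

Put $a=\max_F(|a_F(y_0)|+|\nabla a_F|)$. We claim that
$$a\le C\delta. \tag{19}$$
Otherwise there is a sequence of pairs $(f,R)$ along which $\delta\to0$ and $\delta/a\to0$. Since $\int h=0$, (16) and (17) show that $(h_0)_-/a$ is bounded in $L^1$. Pass to a subsequence along which it converges vaguely to a measure $\nu\ge0$. We may also assume that $R$ converges in $[1,\infty]$, with limiting weight $w$, and that $a_F/a\to\bar a_F$. The affine functions $\bar a_F$ are not all zero. Then $h/a$ converges in distributions to the signed measure
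$$\zeta=\sum_Fg\,\bar a_F\,dS|_F-\nu.$$

Testing (16) against $w_R|x|^s$, with $s$ even, shows that $\int w_R|x|^s(h_0)_-/a$ is bounded. This gives uniform integrability in lower degrees. Hence
$$\int\varphi\,w\,d\zeta=0\qquad\text{for all polynomials $\varphi$ of degree less than }s.$$
The choice $\varphi=\prod_jb_j^2$ shows that $\nu$ is carried by $\bigcup_jH_j$. So $\zeta_j=w\Pi_j\zeta$ is carried by $H_j$, and its moments through order $2n$ vanish.

We next identify its positive part. On any cylinder put $\bar z=\int_0^1z_u\,du$, a concave function on $Y'$. For smooth $\varphi$ supported in the interior of $Y'\times[-\tau,\tau]$, equations (9), (11) and (13) give
$$\int\varphi h=\int_{Y'}\varphi\,g\,\bar z\,dS+O(\delta).$$
Thus $\bar z/a$ converges in distributions to $\zeta/g$ on the interior of $Y'$. A distributional limit of concave functions is a concave function. Since cylinders can be centered anywhere in the relative interior $F^\circ$, we have $\zeta=g\,z_F\,dS$ on $F^\circ$ with $z_F$ concave. On the rest of $H_j$ we have $\zeta=-\nu\le0$.

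The positive part of $\zeta_j$ therefore has density
$$\sum_{F\subset H_j}w\,\Pi_j\,g\,(z_F)_+\mathbf 1_{F^\circ}.$$
This is a sum of at most $p$ log-concave functions on $H_j$. Lemma 2.2 in dimension $d-1$ forces it to vanish. Since $\zeta_j$ has total mass zero, $\zeta_j=0$. For $d=1$ the total mass alone gives this conclusion. It follows that $z_F=0$ for every $F$.

So $\bar z/a\to0$ in distributions on each fixed cylinder. A concave function dominates its convolution with a symmetric bump of integral one. The negative part of $\bar z/a$ thus tends to zero locally uniformly, and then $\bar z/a\to0$ locally in $L^1$. But $a_F$ supports $\bar z$ at $y_0$. Lemma 3.2 gives $\bar a_F=0$ for every $F$, a contradiction. This proves (19).

Since $G=0$ for $t\ge c_j$, we have $(\varphi g)(y)=-\int_0^{c_j}\partial_t(\varphi G)\,dt$ on $F$. Put $\tilde J_F=J_F-\mathbf 1_F(y)a_F(y)\mathbf 1_{0<t<c_j}$. By (19), $\tilde J_F$ also satisfies (18), and
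$$\int\varphi\lambda_F=\int\partial_t(\varphi G)\,\tilde J_F\,dx. \tag{20}$$

### 3.6 Total variation, $W_1$ and the choice of tests

For $k=2$, isotropy gives $\int(1+|x|^k)h=0$. For $k=s$ and $R=\infty$, this integral is $O(\delta)$. In either case the $\lambda_F$ contribute $O(\delta)$ by (20), and so does $(h_0)_+$ by (16). Hence
$$\int\langle x\rangle^k|h_0|\le C\delta. \tag{21}$$
The total variation bounds follow from (16). Testing (16) against one-Lipschitz functions that vanish at the origin, and using (20) and (21), gives $W_1(f,g)\le CM_R$.

This last inequality also holds when $M_R$ is not small, because $W_1(f,g)\le2\sqrt d$. Its constant is independent of $R$. By (7) we can therefore fix a finite $R$ for which $|D_R-M_R|\le M_R/2$ for all $f$. Take $\varphi_\alpha=\varphi_{\alpha,R}$. If $|\hat\eta(\xi)|\ge ce^{-C|\xi|^2}$, we instead omit the frequency cutoff and choose $R$ large in terms of $\eta$, so that $D=M_R$. In both cases
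$$D(f,g)\le CW_1(Kf,Kg)\le CW_1(f,g)\le C'M_R\le2C'D(f,g). \tag{22}$$
Thus every upper bound proved for $\delta=M_R$ transfers to $D$ and to $W_1(Kf,Kg)$. Zero discrepancy gives $f=g$ by (4).

### 3.7 Higher Wasserstein distances

Let $r'=r/(r-1)$. The next inequality is known; see Peyre [11] for $r=2$ and Ledoux [12]. We include a proof because $g$ is not smooth.

**Lemma 3.3.** *Let $\mu$ be a probability law with finite $r$th moment. If $\int\psi\,d(\mu-g)\le A\|\nabla\psi\|_{L^{r'}(g)}$ for all bounded Lipschitz $\psi$, then $W_r(\mu,g)\le rA$.*

*Proof.* The Hopf–Lax functions $\psi_t(x)=\inf_y\{\psi(y)+|x-y|^r/(rt^{r-1})\}$ are bounded, Lipschitz and nonincreasing in $t$. They satisfy $\partial_t\psi_t=-|\nabla\psi_t|^{r'}/r'$ almost everywhere. Put $X_t=\|\nabla\psi_t\|_{L^{r'}(g)}$. Then $\int\psi_1\,d\mu\le AX_t+\int\psi_tg$ for $0<t<1$. Average with weight $r(1-t)^{r-1}$, integrate by parts, and apply Young's inequality:
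$$\int\psi_1\,d\mu-\int\psi g\le\int_0^1\Big(rA(1-t)^{r-1}X_t-\frac{(1-t)^rX_t^{r'}}{r'}\Big)dt\le\frac{(rA)^r}{r}.$$
Kantorovich duality completes the proof. □

#### 3.7.1 Moving the competitor into the support

Again let $\delta=M_R$. Put $f_*=(f-2G)_+$ and $f_1=f-f_*+g\int f_*$. By (8), $f_*$ vanishes on $\frac32P\cap\{|x|\le c/\delta\}$. By (5), (12) and (13), each of its absolute moments is $O(e^{-c/\sqrt\delta})$. So $W_r(f,f_1)$ is smaller than any power of $\delta$. Moreover, (21) gives
$$f_1-g=\sum_F\lambda_F+h_1,\qquad|h_1|\le CG_0,\qquad\int\langle x\rangle^k|h_1|\le C\delta. \tag{23}$$

Define $T:2P\to P$ by $Tx=x$ on $P$ and $Tx=x/\|x\|_P^2$ elsewhere. Then $|Tx-x|\le C|x|\max_jb_j(x)_+$. Hence (12) and (13) give
$$W_r(f_1,T_\#f_1)\le C\delta^{(r+1)/(2r)}. \tag{24}$$
The map $T$ is continuous. On $2P\setminus P$ it is injective and locally bi-Lipschitz, its Jacobian has absolute value $\|x\|_P^{-2d}\ge4^{-d}$, and its derivative is $O(\langle x\rangle)$. Since $Tx$ lies between $0$ and $x$, and $V$ is convex and bounded below on $2P$, we also have $G_0(x)\le Cg(Tx)$.

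Take a bounded Lipschitz $\psi$ with $\int\psi g=0$ and $\|\nabla\psi\|_{L^{r'}(g)}\le1$. A log-concave law has a positive Cheeger constant [13], and hence satisfies a Poincaré inequality in $L^{r'}$. Thus $\|\psi\|_{L^{r'}(g)}\le C$. For $\tilde\psi=\psi\circ T$, a change of variables gives
$$\int\Big(|\tilde\psi|+\frac{|\nabla\tilde\psi|}{\langle x\rangle}\Big)^{r'}G_0\le C. \tag{25}$$
By Lemma 3.3, it remains to bound $\int\psi\,d(T_\#f_1-g)=\int\tilde\psi(f_1-g)$. For the facet terms, (18), (20), (25) and Hölder's inequality give
$$\Big|\int\tilde\psi\lambda_F\Big|\le C\Big(\int\langle x\rangle^r|\tilde J_F|^rG_0\Big)^{1/r}\le C\delta^{(r+1)/(2r)}. \tag{26}$$

#### 3.7.2 Bounded and unbounded support

If $P$ is bounded, (25) bounds $\tilde\psi$ in $W^{1,r'}(2P)$. Since $\gamma<1$ and $1-\gamma\ge1/r'-1/d$, this space embeds in $L^{1/(1-\gamma)}(2P)$. By (23),
$$\Big|\int\tilde\psi h_1\Big|\le C\|h_1\|_{1/\gamma}\le C\|h_1\|_1^\gamma\|h_1\|_\infty^{1-\gamma}\le C\delta^\gamma.$$

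If $P$ is unbounded, split at the radius $\rho=\kappa\log(1/\delta)$, with $\kappa>0$ small. The convex set $2P\cap\{|x|<\rho\}$ contains a fixed ball, so its Sobolev constant is at most polynomial in $\rho$. On this set $G_0\ge e^{-C\rho}$. The preceding argument bounds the inner part of the integral by $Ce^{C\rho}\delta^\gamma$. As $\gamma>1/r$, we can choose $\kappa$ so that this is $O(\delta^{1/r+c})$ for some $c>0$. For the outer part, (23) and (25) give
$$\int_{|x|\ge\rho}|\tilde\psi h_1|\le C\Big(\int_{2P\cap\{|x|\ge\rho\}}|h_1|^rG_0^{1-r}\Big)^{1/r}\le C\Big(\frac{\delta}{\rho^k}\Big)^{1/r}.$$
Combined with (24) and (26), these estimates prove all the upper bounds in Theorem 3.1.

### 3.8 Sharpness

By Section 3.6, both $D$ and $W_1(Kf,Kg)$ are at most $CW_1(f,g)\le C'M$. So it suffices to bound $M$, except when $k=2$ in the tail construction.

#### 3.8.1 Smoothing

Let $X\sim g$ and let $Z$ be an independent standard Gaussian vector. The density $f_t$ of $(X+tZ)/\sqrt{1+t^2}$ is isotropic and log-concave. Its moments are smooth functions of $t^2$, so $M(f_t,g)\le Ct^2$.

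The derivative of its characteristic function with respect to $t^2$ at zero is $-\frac12(\xi\cdot\nabla\hat g+|\xi|^2\hat g)$. This is not identically zero, because $g$ is not Gaussian. A sine or cosine test then gives $W_1\ge ct^2$ and $\mathrm{TV}\ge ct^2$.

Suppose $e\ge1$. With probability at least $ct$, the point $X$ lies within $t$ of a fixed compact piece of a facet in $H_j$, and $v_j\cdot Z\ge3$. Thus $f_t$ has mass at least $ct$ at distance at least $t$ from $P$. Hence $\mathrm{TV}\ge ct$ and $W_r^r\ge ct^{r+1}$. Taking $t=c\sqrt\delta$ gives the $W_1$ and total variation orders, and the exponent $(r+1)/(2r)$.

#### 3.8.2 Alternatives at a vertex

Let $P$ be bounded. The exponent $1/r+1/d$ matters only for $d\ge3$. At a vertex $x_0$ choose an affine function $u$ comparable to $|x-x_0|$ on $P$. Conditioning $g$ on $\{u\ge t\}$ removes mass of order $t^d$. An affine map within $O(t^d)$ of the identity restores isotropy.

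The resulting law has $M\le Ct^d$ and is supported in $\{u\ge t-Ct^d\}$. The reference has mass at least $ct^d$ in $\{u\le t/2\}$, so $W_r^r\ge ct^{d+r}$. Taking $t=c\delta^{1/d}$ gives the exponent $1/r+1/d$.

#### 3.8.3 Alternatives in a tail

Let $P$ be unbounded, with a unit recession direction $v$. Put $\varepsilon=\int_{v\cdot x>\rho}g$ and $L=\log(1/\varepsilon)$, and let $\rho\to\infty$. By (5), the $\beta$th absolute moment of this tail is $O(\varepsilon L^\beta)$. Condition on $\{v\cdot x\le\rho\}$ and restore isotropy by an affine map within $O(\varepsilon L^2)$ of the identity. The resulting law has $W_1\le C\varepsilon L^2$ and $M\le C\varepsilon L^s$.

Since $g(x+2v)\ge cg(x)$, the reference has mass at least $c\varepsilon$ in $\{v\cdot x>\rho+2,\ |x|\le CL\}$ for a large $C$. For small $\varepsilon$, this set is at distance at least one from the new support. Thus $W_r^r\ge c\varepsilon$. Choosing $\varepsilon L^k=c\delta$ completes the proof of Theorem 3.1. □

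### 3.9 Tests with Gaussian errors

**Corollary 3.4.** *Let $g$ be isotropic and polyhedral, and let $\eta$ be a fixed nondegenerate centered Gaussian law. Test $f=g$ against isotropic log-concave alternatives from $m$ independent observations of $Kf$, with fixed positive error probabilities of sum less than one. The critical separation has order $m^{-1/2}$ in $W_1$. In total variation it has order $m^{-1/2}$ if $e=0$ and $m^{-1/4}$ otherwise. If $P$ is bounded, it has order $m^{-\gamma/2}$ in $W_r$ for each $r>1$.*

*Proof.* We follow the scheme of [1, Corollary 2.2]. Sample means of the bounded functions $\varphi_\alpha$ detect every alternative with $D\ge Cm^{-1/2}$, by Chebyshev's inequality. Theorem 3.1 then gives the upper bounds.

For the smoothing alternatives, condition on $X$. The two observed Gaussian laws have means differing by $O(t^2|X|)$ and covariances differing by $O(t^2)$. By convexity, the observed relative entropy is $O(t^4)$.

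For the vertex alternatives, both latent laws lie in a fixed ball. Writing $\eta(y)$ for the noise density, we have
$$|Kf-Kg|(y)\le CW_1(f,g)\,e^{C|y|}\eta(y),\qquad Kg(y)\ge c\,e^{-C|y|}\eta(y).$$
So the chi-square divergence is $O(W_1(f,g)^2)$.

In both families the observed relative entropy is therefore $O(\delta^2)$ at the parameter values of Section 3.8. Take $\delta$ to be a small multiple of $m^{-1/2}$ and apply Pinsker's inequality to the product laws. □
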